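# The Price of Separation in Robust Multi-Bidder Multi-Item Auctions

Claude

*Autonomous unpublished manuscript*

We study a seller who auctions $J$ items to bidders with bounded additive values, using a dominant strategy incentive compatible and ex-post individually rational mechanism. She has information about the distribution of the values for each item but none about the dependence across items. Separate sales are known to be robustly optimal for a single bidder with known marginals, and for several bidders whose values range over intervals that start at zero. We show that this principle does not extend to general auctions, and we determine its worst-case cost in regret exactly. With two bidders and a known joint value distribution for each item, the minimax regret of selling all items can be arbitrarily close to the largest single-item minimax regret. Separate auctions can thus lose a factor arbitrarily close to $J$, and they never lose more. In contrast, they secure half of the optimal worst-case revenue whenever the ambiguity set of each item is convex and weakly closed. They are exactly optimal whenever each item has a least favorable distribution with independent bidders. Finally, two-bidder two-item examples show that exact separation also fails for revenue when only one-dimensional marginals are known, and for regret when only value intervals with general lower bounds are known. In the interval model, separation loses a factor of at most $e$.

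*Key words:* multi-item auctions, correlation robustness, separation, minimax regret, maximin revenue

## 1. Introduction

A seller owns $J$ items and faces $I$ bidders with private additive values. She may have learned something about the market for each item, for example from earlier auctions of that item. Such experience need not reveal how the values for different items move together. We ask whether she can then do better than to run one auction per item.

With a known prior, the single-item problem is solved for independent bidders (Myerson 1981), whereas the multi-item problem is computationally hard even for one bidder (Daskalakis et al. 2014). Carroll (2017) discovered that ignorance about correlations restores simplicity. If there is one buyer and the distribution of his value for each item is known, then separate sales maximize the worst-case expected revenue. Gravin and Lu (2018) add a budget constraint, and Koçyiğit et al. (2021) prove a counterpart for minimax regret. Other conclusions emerge if the buyer has unit demand (Babaioff et al. 2020) or if the seller has information about the values of bundles (Che and Zhong 2025).

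Less is known about several bidders. Bei et al. (2019), Zhang (2021) and He and Li (2022) study correlation-robust auctions of one item. The work closest to ours is that of Koçyiğit et al. (2024) and Zhang (2022). They prove that separate second price auctions with random reserve prices minimize the worst-case regret when each value is only known to lie between zero and an upper bound. Koçyiğit et al. (2024) conjecture informally that separation is optimal in much greater generality.

We examine this conjecture in a model with an arbitrary ambiguity set for each item and no restriction on the dependence across items. The model contains Carroll's pricing problem as well as the auction problem of Koçyiğit et al. (2024). Throughout, values are bounded and mechanisms are dominant strategy incentive compatible and ex-post individually rational. Our contributions are the following.

(i) We determine the worst-case price of separation for regret. The minimax regret always lies between the maximum and the sum of the single-item minimax regrets. For any prescribed positive single-item regrets, the lower bound is approached by instances with two bidders and known item distributions. The supremum of the ratio between separable and optimal regret is therefore exactly $J$ for every $I\ge2$ (Theorem 2). In particular, Carroll's theorem does not extend to two correlated bidders.

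(ii) We prove that separation is exactly optimal if each single-item problem has a least favorable distribution with independent bidders (Theorem 4). In particular, separate Myerson auctions are robustly optimal if each item's distribution is known and makes the bidders independent.

(iii) For convex and weakly closed ambiguity sets, we prove that separate auctions guarantee half of the optimal worst-case revenue. This holds for all $I$ and $J$ and for any dependence among the bidders (Theorem 5).

(iv) We show that exact separation fails even if the seller knows nothing about the dependence among the bidders. It fails for revenue with known one-dimensional marginals, and for regret with value intervals whose lower bounds may be positive (Theorem 6). For intervals, the loss is at most a factor of $e$ (Proposition 2).

Several ingredients come from earlier work. The Markov chain coupling behind (ii) and (iii) is due to Carroll (2017), and we apply it bidder by bidder. Conditioning on the losing bids in (iii) is the idea behind the lookahead auction of Ronen (2001). Entry fees that depend on the rivals' bids, which we use in (i), appear in Yao (2015). Anunrojwong et al. (2023) showed that positive lower bounds can make it worthwhile to pool low bidders in a single-item auction.

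Our results also bear on the comparison of simple and optimal mechanisms. Under a known prior, separate sales may earn an arbitrarily small fraction of the optimal revenue with one bidder and two items (Hart and Nisan 2019). They may lose a factor of order $\log J$ even for independent items (Hart and Nisan 2017). By (iii), both losses shrink to a constant when the dependence across items is adversarial.

**Notation.** We write $\Delta(\mathcal S)$ for the Borel probability distributions on a compact set $\mathcal S$, equipped with the weak topology. We set $x^+=\max\{x,0\}$ and denote indicators by $\mathbb 1(\cdot)$. Superscripts refer to bidders and subscripts to items.

## 2. Problem Formulation

The value $v^i_j$ of bidder $i\in\{1,\dots,I\}$ for item $j\in\{1,\dots,J\}$ belongs to a nonempty compact set $\mathcal V^i_j\subseteq[0,\overline v]$. We write $v^i$ for the values of bidder $i$, $v_j\in\mathcal V_j=\times_i\mathcal V^i_j$ for the values of item $j$, and $v\in\mathcal V=\times_j\mathcal V_j$ for all values.

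A mechanism consists of Borel allocation probabilities $q^i_j(v)\ge0$ and bounded Borel payments $m^i(v)$. Bidder $i$ obtains the utility $u^i(v)=\sum_jq^i_j(v)v^i_j-m^i(v)$, and the revenue is $M(v)=\sum_im^i(v)$. The mechanism is *feasible* if, for all $v\in\mathcal V$, all $i$ and $j$, and all reports $w^i\in\times_j\mathcal V^i_j$,

$$u^i(v)\ge\sum_jq^i_j(w^i,v^{-i})v^i_j-m^i(w^i,v^{-i}),\tag{IC}$$

$$u^i(v)\ge0,\tag{IR}$$

$$\sum_iq^i_j(v)\le1.\tag{Inv}$$

Let $\mathcal X$ be the set of feasible mechanisms. The regret in scenario $v$ is

$$\sum_j\max_iv^i_j-M(v)=\sum_j\Big(\max_iv^i_j-\sum_iq^i_j(v)v^i_j\Big)+\sum_iu^i(v).\tag{1}$$

It is thus the welfare loss plus the bidders' utilities, and every term on the right is non-negative.

The seller's information consists of nonempty ambiguity sets $\mathcal P_j\subseteq\Delta(\mathcal V_j)$. Nature may choose any distribution in

$$\mathcal P=\{P\in\Delta(\mathcal V):\text{the law of }v_j\text{ under }P\text{ belongs to }\mathcal P_j\text{ for all }j\}.$$

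The minimax regret and the maximin revenue are

$$z^\star=\inf_{(q,m)\in\mathcal X}\ \sup_{P\in\mathcal P}\mathbb E_P\Big[\sum_j\max_iv^i_j-M(v)\Big],\qquad w^\star=\sup_{(q,m)\in\mathcal X}\ \inf_{P\in\mathcal P}\mathbb E_P[M(v)].$$

We denote by $z_j$ and $w_j$ the corresponding values when item $j$ is the only item.

**Definition 1 (Separability).** A mechanism is *separable* if it runs a feasible single-item mechanism on each $v_j$ and adds up the payments.

Nature can choose the laws of $v_1,\dots,v_J$ without regard to each other. The optimal values over separable mechanisms are therefore $\sum_jz_j$ and $\sum_jw_j$.

Three special cases will recur. In each of them, $\mathcal P_j$ is convex and weakly closed.

- **Known item distributions.** Here $\mathcal P_j=\{F_j\}$. Expected regret and expected revenue add up to a constant, so the two criteria rank mechanisms identically. For $I=1$ this is the pricing problem of Carroll (2017).
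- **Known marginals.** Here $\mathcal P_j$ prescribes the law of each $v^i_j$ and nothing else. For $J=1$ this is the model of Bei et al. (2019).
- **Boxes.** Here $\mathcal V^i_j=[a^i_j,b^i_j]$ and $\mathcal P_j=\Delta(\mathcal V_j)$. For $a^i_j=0$ this is the model of Koçyiğit et al. (2024).

## 3. Single-Item Auctions

This section collects three facts about one item, whose index we drop. For a distribution $F$ of the bidders' values, let $\mathrm{Rev}(F)$ be the supremum of $\mathbb E_F[M]$ over all feasible mechanisms, and set $\mathrm{Reg}(F)=\mathbb E_F[\max_iv^i]-\mathrm{Rev}(F)$. A *product distribution* is one under which the bidders are independent.

Suppose that a bidder has values $x_1<\dots<x_n$ with probabilities $f_1,\dots,f_n>0$. Set $S_k=\sum_{l\ge k}f_l$ and $R_k=x_kS_k$, with $S_{n+1}=R_{n+1}=0$. Let $\hat R_k$ be the value at $S_k$ of the smallest concave function on $[0,1]$ lying above the points $(S_l,R_l)$. His *ironed virtual value* is

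$$\varphi(x_k)=(\hat R_k-\hat R_{k+1})/f_k.\tag{2}$$

**Theorem 1 (Myerson 1981, Elkind 2007).** *If $G$ is a finitely supported product distribution, then $\mathrm{Rev}(G)=\mathbb E_G[\max_i\varphi^i(v^i)^+]$. This revenue is attained by an auction in which bidder $i$ wins and pays $p^i(v^{-i})$ if $v^i\ge p^i(v^{-i})$, and otherwise receives and pays nothing. The thresholds $p^i$ are non-decreasing and may be infinite.*

This auction rounds the bids down to the support, discards bids below it, and selects the highest positive ironed virtual value, breaking ties by index.

**Lemma 1.** *If all bidders other than $i$ have deterministic values of at most $s\geq 0$ under $G$, then*

$$\mathrm{Rev}(G)\le s+\sup_{t\ge0}\,t\,G(v^i>s+t).$$

*Proof.* By (IR) and (Inv), the other bidders pay at most $s(1-q^i)$ in total. The expected revenue is thus at most $s+\mathbb E_G[m^i-sq^i]$. The last term is the profit of a single-buyer mechanism with production cost $s$. Posted prices are optimal for that problem (Myerson 1981, Riley and Zeckhauser 1983), and their profits have the stated supremum. $\square$

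The last fact concerns correlated bidders. Bidders other than 1 and 2, if there are any, have value zero.

**Lemma 2.** *Let $L,g,h>0$. Suppose that under $F$ the pair $(v^1,v^2)$ equals $(L+g,L)$, $(L,L+h)$ and $(L,L)$ with probabilities $\alpha$, $\delta$ and $\varepsilon$, where $\alpha+\delta+\varepsilon=1$. Then*

$$\mathrm{Reg}(F)=\min\{\alpha g,\ \delta h,\ \varepsilon L\}.$$

*Proof.* Let $\theta^i=q^i(L,L)$. By (IC) and (IR), we have $u^1(L+g,L)\ge g\theta^1$ and $u^2(L,L+h)\ge h\theta^2$. By (1), the expected regret is at least

$$\theta^1\alpha g+\theta^2\delta h+(1-\theta^1-\theta^2)\varepsilon L,$$

which is at least the stated minimum.

Conversely, offering the item to bidder 2 at $L+h$ and then to bidder 1 at $L$ yields regret $\alpha g$. Reversing the roles yields $\delta h$. Offering it at $L+h$ and then at $L+g$ yields $\varepsilon L$. $\square$

At a tie, the seller must leave a rent to one of the high types or keep the item. The next section shows that she can avoid paying this cost once per item.

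## 4. The Price of Separation

Fix $r_1,\dots,r_J>0$ and $\eta\in(0,\frac14]$. Let $F_j$ be the distribution of Lemma 2 with

$$\delta_j=\eta^j,\quad\varepsilon_j=\eta^{2J+1-j},\quad\alpha_j=1-\delta_j-\varepsilon_j,\quad g_j=\frac{r_j}{\alpha_j},\quad h_j=\frac{r_j}{\delta_j},\quad L_j=\frac{r_j}{\varepsilon_j}.\tag{3}$$

Take $\mathcal V^1_j=\{L_j,L_j+g_j\}$, $\mathcal V^2_j=\{L_j,L_j+h_j\}$, $\mathcal V^i_j=\{0\}$ for $i>2$, and $\mathcal P_j=\{F_j\}$. Lemma 2 gives $z_j=r_j$. As $j$ grows, a high value of bidder 2 becomes less likely, while a tie becomes more likely. Both orderings will be used.

We now construct a non-separable mechanism. Given the reports, set

$$\mathcal A=\{j:v^1_j=L_j\},\qquad\mathcal B=\{j:v^2_j=L_j\},\qquad D=\max_jg_j,$$

and call the items in $\mathcal A\cap\mathcal B$ *tied*. The bidders face the following menus.

- Bidder 1 may buy any items $j\in\mathcal B$ at the prices $L_j+g_j$. Alternatively, he may pay the entry fee $(\sum_{j\in\mathcal B}g_j-D)^+$ and then buy any items $j\in\mathcal B$ at the prices $L_j$.
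- Bidder 2 may buy any items $j\in\mathcal A$. The price is $L_j+h_j$ if $j=\max\mathcal A$, and it is $L_j$ otherwise.

Bidder 1 pays the fee whenever doing so is weakly optimal. He buys all items in $\mathcal B\setminus\mathcal A$. Bidder 2 buys all items in $\mathcal A\setminus\mathcal B$ and all tied items other than $\max\mathcal A$. If $\max\mathcal A$ is tied, then bidder 1 buys it provided that he has paid the fee. All remaining items stay unsold.

**Remark 1.** Each menu depends only on the other bidder's report and includes the option of buying nothing at no charge. Each bidder buys every available item priced below his value and none priced above it. He therefore receives a utility-maximizing option, which implies (IC) and (IR). No item is sold twice, so the mechanism is feasible. It is also deterministic. $\square$

**Proposition 1.** *Under every $P\in\mathcal P$, this mechanism has expected regret at most*

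$$\frac{\max_jr_j}{1-2\eta}+6\eta\sum_jr_j.$$

*Proof.* We bound the three parts of (1). Almost surely, every item belongs to $\mathcal A\cup\mathcal B$.

Without the fee, bidder 1 has utility zero. With the fee, he gains at most $\sum_{j\in\mathcal B}g_j$ from his purchases. As $\alpha_j\ge1-2\eta$, we obtain

$$u^1\le D\le\frac{\max_jr_j}{1-2\eta}.$$

Bidder 2 gains at most $h_j$ from item $j$, and he gains nothing from it unless some $k>j$ belongs to $\mathcal A$. Since $P(k\in\mathcal A)=\delta_k+\varepsilon_k$, summing two geometric series gives

$$\mathbb E_P[u^2]\le\sum_jh_j\sum_{k>j}(\delta_k+\varepsilon_k)\le\sum_jh_j\,(2\eta^{j+1}+2\eta^{J+1})\le4\eta\sum_jr_j.$$

Almost surely, every item goes to a highest bidder, except that $k=\max\mathcal A$ stays unsold if it is tied and bidder 1 declines the fee. If $k$ is the only tied item, then paying the fee gives bidder 1 the utility

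$$\sum_{j\in\mathcal B}g_j-g_k-\Big(\sum_{j\in\mathcal B}g_j-D\Big)^+\ge0,$$

so he pays it. Hence $k$ stays unsold only if another item is tied. That item belongs to $\mathcal A$ and thus has a smaller index. The expected welfare loss is therefore at most

$$\sum_kL_k\sum_{j<k}\varepsilon_j\le\sum_kL_k\cdot2\eta\varepsilon_k=2\eta\sum_kr_k.$$

Adding the three bounds proves the claim. $\square$

One concession of size $D$ to bidder 1 resolves a single tie, wherever it occurs. Further ties are resolved through discounts to bidder 2. His discount on an item is triggered by his rival's reports on later items, and this event is far rarer than his own high value for the item. No dependence across items can make it more frequent.

**Theorem 2 (Price of Separation).** *For all ambiguity sets,*

$$\max_jz_j\ \le\ z^\star\ \le\ \sum_jz_j.\tag{4}$$

*For every $I\ge2$, all $r_1,\dots,r_J>0$ and every $\gamma>0$, there are known three-point item distributions such that $z_j=r_j$ for all $j$ and some deterministic mechanism has worst-case regret at most $\max_jr_j+\gamma$. Consequently, for every $I\ge2$ and $J\ge1$, the supremum of $\sum_jz_j/z^\star$ over all instances with $z^\star>0$ equals $J$.*

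*Proof.* The upper bound in (4) holds because separable mechanisms are feasible.

For the lower bound, fix $(q,m)\in\mathcal X$, an item $j$, and distributions $F_k\in\mathcal P_k$ for $k\ne j$. Draw the vectors $v_k\sim F_k$, $k\ne j$, independently, and average over them to define

$$\hat q^i(v_j)=\mathbb E[q^i_j(v)],\qquad\hat m^i(v_j)=\mathbb E\Big[m^i(v)-\sum_{k\ne j}q^i_k(v)v^i_k\Big].$$

This single-item mechanism satisfies (IR) and (Inv). It satisfies (IC) because no bidder gains under $(q,m)$ from misreporting only his value for item $j$.

Since $\sum_iq^i_k(v)v^i_k\le\max_iv^i_k$, its expected regret under any $F_j\in\mathcal P_j$ is at most that of $(q,m)$ under $F_1\otimes\dots\otimes F_J\in\mathcal P$. Hence $z_j\le z^\star$.

The second claim follows from Proposition 1 for small $\eta$. The last claim follows from (4) and the choice $r_1=\dots=r_J=1$. $\square$

For any prescribed $z_1,\dots,z_J>0$, the upper bound in (4) is attained by the boxes of Koçyiğit et al. (2024). Thus neither bound can be improved as a function of the single-item regrets.

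**Remark 2.** The values in (3) grow exponentially with $J$. With $J+1$ bidders, polynomial values suffice. Let item $j$ be contested by bidder 1 and by a rival who values no other item. For every item, use Lemma 2 with $\delta=\eta$, $\varepsilon=\eta^2/J^2$ and $\alpha g=\delta h=\varepsilon L=1$, so that $\sum_jz_j=J$.

Let $\mathcal B$ collect the items whose rivals report $L$, and keep the menu of bidder 1. If $j\in\mathcal A$, offer item $j$ to its rival at $L$ when some other item is tied, and at $L+h$ otherwise. A single tied item goes to bidder 1, and multiple tied items go to their rivals, so no welfare is lost. The rivals' expected utilities total at most $J^2\varepsilon h=\eta$. The worst-case regret is therefore at most $1/(1-2\eta)+\eta$. $\square$

## 5. Optimality and Approximation Results

We now limit what the seller can gain from linking the items. For $F\in\Delta(\mathcal V_j)$, define

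$$\overline{\mathrm{Rev}}(F)=\sup\big\{\mathbb E_F[b]:\ \mathbb E_G[b]\le\mathrm{Rev}(G)\text{ for all product distributions }G\in\Delta(\mathcal V_j)\big\},\tag{5}$$

where $b$ ranges over the bounded Borel functions on $\mathcal V_j$. Clearly $\overline{\mathrm{Rev}}(G)\le\mathrm{Rev}(G)$ for every product distribution $G$. Let $\Pi(F_1,\dots,F_J)$ be the set of distributions on $\mathcal V$ under which $v_j\sim F_j$ for all $j$.

**Theorem 3.** *For all $F_j\in\Delta(\mathcal V_j)$ and every feasible mechanism,*

$$\inf_{P\in\Pi(F_1,\dots,F_J)}\mathbb E_P[M]\ \le\ \sum_j\overline{\mathrm{Rev}}(F_j).$$

We first treat finitely supported product distributions. The coupling below is that of Carroll (2017), written out for ironed virtual values and run with an independent clock for each bidder.

**Lemma 3.** *For finitely supported product distributions $G_j\in\Delta(\mathcal V_j)$, there exists $P\in\Pi(G_1,\dots,G_J)$ such that $\mathbb E_P[M]\le\sum_j\mathrm{Rev}(G_j)$ for every feasible mechanism.*

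*Proof.* Fix a pair $(i,j)$ and apply the notation of (2) to the law of $v^i_j$. Let $C_k=\hat R_k-R_k\ge0$, and note that $C_1=C_{n+1}=0$. Set $c_k=C_{k+1}/(x_{k+1}-x_k)$ for $1\le k<n$, and $c_0=c_n=0$.

Consider the continuous-time Markov chain that starts at $x_1$ and moves from $x_k$ to $x_{k+1}$ at rate $(S_{k+1}+c_k)/f_k$ and to $x_{k-1}$ at rate $c_{k-1}/f_k$. Denote its generator by $A^i_j$. Its drift at $x_k$ is

$$\frac{S_{k+1}(x_{k+1}-x_k)+C_{k+1}-C_k}{f_k}=x_k-\varphi^i_j(x_k),\tag{6}$$

where the first term of the numerator is read as zero for $k=n$. Moreover,

$$(fA^i_j)_k=S_k\mathbb 1(k>1)-S_{k+1}=f_k-\mathbb 1(k=1).$$

For any finite chain with generator $A$, the law $p$ at an independent exponential time of rate one is the unique vector for which $p(\mathrm{Id}-A)$ equals the initial law. Our chain therefore has law $f$ at such a time.

Now run all $IJ$ chains independently. Draw independent exponential times $\tau^1,\dots,\tau^I$ of rate one, and let $v^i_j$ be the state of chain $(i,j)$ at time $\tau^i$. The resulting distribution $P$ makes $v^1,\dots,v^I$ independent and belongs to $\Pi(G_1,\dots,G_J)$.

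Fix a feasible mechanism, a bidder $i$ and the values $v^{-i}$, and write $u=u^i(\cdot,v^{-i})$. The joint chain of bidder $i$ has generator $\sum_jA^i_j$ and starts at his lowest value vector $\underline v^i$. By the characterization of $p$ above and by (IR),

$$\mathbb E[u(v^i)]=u(\underline v^i)+\sum_j\mathbb E[(A^i_ju)(v^i)]\ge\sum_j\mathbb E[(A^i_ju)(v^i)].$$

If $w^i$ differs from $v^i$ only in coordinate $j$, then (IC) gives $u(w^i)-u(v^i)\ge q^i_j(v)(w^i_j-v^i_j)$. Together with (6), this yields

$$(A^i_ju)(v^i)\ge q^i_j(v)\big(v^i_j-\varphi^i_j(v^i_j)\big).$$

Integrating over $v^{-i}$, which is independent of $v^i$, we find $\mathbb E_P[m^i]\le\sum_j\mathbb E_P[q^i_j\varphi^i_j]$. Summing over the bidders and using (Inv) and Theorem 1 gives

$$\mathbb E_P[M]\le\sum_j\mathbb E_{G_j}\big[\max_i\varphi^i_j(v^i_j)^+\big]=\sum_j\mathrm{Rev}(G_j).\qquad\square$$

*Proof of Theorem 3.* We use the duality theorem of Kellerer (1984). For a bounded Borel function $M$ on a finite product of compact metric spaces, it states that

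$$\inf_{P\in\Pi(F_1,\dots,F_J)}\mathbb E_P[M]=\sup\Big\{\sum_j\mathbb E_{F_j}[b_j]:\ b_j\text{ bounded Borel},\ \sum_jb_j(v_j)\le M(v)\ \ \forall v\Big\}.$$

Fix functions $b_j$ that are feasible on the right. By Lemma 3,

$$\sum_j\mathbb E_{G_j}[b_j]\le\sum_j\mathrm{Rev}(G_j)\tag{7}$$

for all finitely supported product distributions $G_j$.

To extend (7) to arbitrary product distributions $G_j=\otimes_iG^i_j$, draw $n$ samples from each $G^i_j$, all independently. Let $\hat G^i_j$ be the empirical distributions and $\hat G_j=\otimes_i\hat G^i_j$. The mean of $\mathbb E_{\hat G_j}[b_j]$ over the samples equals $\mathbb E_{G_j}[b_j]$.

Consider the auction of Theorem 1 for $\hat G_j$. As any one bid increases, each payment stays in $[0,\overline v]$ and is non-decreasing until it possibly drops to zero for good. The revenue thus has total variation at most $2I\overline v$ in each bid. Replacing $\hat G^i_j$ by $G^i_j$ for one bidder at a time shows that

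$$\mathrm{Rev}(\hat G_j)\le\mathrm{Rev}(G_j)+2I\overline v\sum_i\sup_x\big|\hat G^i_j([0,x])-G^i_j([0,x])\big|.$$

The mean of the last sum tends to zero by the Glivenko–Cantelli theorem. Applying (7) to the $\hat G_j$, averaging over the samples and letting $n\to\infty$ proves (7) for all product distributions.

Finally, let $\beta_j$ be the supremum of $\mathbb E_G[b_j]-\mathrm{Rev}(G)$ over the product distributions $G$. It is finite, and (7) gives $\sum_j\beta_j\le0$. As $b_j-\beta_j$ is admissible in (5),

$$\sum_j\mathbb E_{F_j}[b_j]\le\sum_j\big(\overline{\mathrm{Rev}}(F_j)+\beta_j\big)\le\sum_j\overline{\mathrm{Rev}}(F_j).\qquad\square$$

The first consequence is a sufficient condition for exact separation. It can be checked item by item and does not require convexity.

**Theorem 4 (Exact Separation).** *Suppose that the set $\mathcal G_j$ of product distributions in $\mathcal P_j$ is nonempty for every $j$. Then*

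$$z^\star\ge\sum_j\sup_{G\in\mathcal G_j}\mathrm{Reg}(G)\qquad\text{and}\qquad w^\star\le\sum_j\inf_{G\in\mathcal G_j}\mathrm{Rev}(G).$$

*In particular, $z^\star=\sum_jz_j$ if $z_j=\sup_{G\in\mathcal G_j}\mathrm{Reg}(G)$ for all $j$, and $w^\star=\sum_jw_j$ if $w_j=\inf_{G\in\mathcal G_j}\mathrm{Rev}(G)$ for all $j$.*

*Proof.* For $G_j\in\mathcal G_j$ we have $\Pi(G_1,\dots,G_J)\subseteq\mathcal P$. By Theorem 3, no mechanism guarantees more revenue than $\sum_j\mathrm{Rev}(G_j)$ on this set. The expectation of $\sum_j\max_iv^i_j$ is constant on this set, so no mechanism guarantees less regret than $\sum_j\mathrm{Reg}(G_j)$. Optimizing over the $G_j$ proves both inequalities. The equalities follow because separable mechanisms are feasible. $\square$

If each item has a known product distribution, Theorem 4 shows that separate Myerson auctions are robustly optimal. As another example, suppose that the values for item $j$ are only known to be i.i.d. across bidders on an interval $[a_j,b_j]$. Anunrojwong et al. (2023) exhibit a saddle point of this single-item regret problem, so the condition of Theorem 4 holds. Running their auctions separately therefore solves the multi-item problem.

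The second consequence requires no independence. A *markup auction* is specified by Borel functions $t^i(v^{-i})\in[0,\overline v]$. It sells the item to bidder $i$ at the price $s^i+t^i$ if $v^i>s^i+t^i$, where $s^i=\max_{k\ne i}v^k$ and $s^i=0$ if $I=1$. At most one bidder can meet this condition, and no bidder influences his own price. The auction is therefore feasible.

**Theorem 5 (Revenue Guarantee).** *If every $\mathcal P_j$ is convex and weakly closed, then*

$$\sum_jw_j\ \le\ w^\star\ \le\ 2\sum_jw_j.$$

*Moreover, for every $\gamma>0$, the seller can guarantee $w^\star/2-\gamma$ by selling each item through a lottery over the second price auction and finitely many markup auctions.*

*Proof.* Fix an item and drop its index from the values. Let $\mathcal M$ be the set of finite lotteries over the second price auction and the markup auctions with continuous markups. We first show that every $F\in\Delta(\mathcal V_j)$ satisfies

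$$\overline{\mathrm{Rev}}(F)\le2\sup_{\mathcal M}\mathbb E_F[M].\tag{8}$$

Let $\iota$ be the smallest index of a highest bidder, and let $G_{i,v^{-i}}$ be the conditional law of $v$ given $(\iota,v^{-\iota})=(i,v^{-i})$. Only one coordinate is random under this law, so it is a product distribution. By Lemma 1, every $b$ that is admissible in (5) satisfies

$$\mathbb E_{G_{i,v^{-i}}}[b]\le s^i+\sup_{t\ge0}t\,G_{i,v^{-i}}(v^i>s^i+t).$$

By right-continuity, the supremum can be restricted to the rationals in $[0,\overline v]$. Given $\epsilon>0$, selecting the first $\epsilon$-optimal rational in a fixed enumeration defines Borel markups $t^i(v^{-i})$. Since $v^i>s^i+t^i$ implies $\iota=i$, taking expectations gives

$$\mathbb E_F[b]\le\mathbb E_F[s^\iota]+\sum_i\mathbb E_F\big[t^i\,\mathbb 1(v^i>s^i+t^i)\big]+\epsilon.\tag{9}$$

The first term on the right is the expected revenue of the second price auction. To bound the sum, choose continuous markups $t^i_n$ that converge to $t^i$ almost surely under $F$. The inequality in the indicator is strict, so

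$$\liminf_{n\to\infty}\ (s^i+t^i_n)\,\mathbb 1(v^i>s^i+t^i_n)\ \ge\ t^i\,\mathbb 1(v^i>s^i+t^i)\quad\text{almost surely.}$$

By Fatou's lemma, the sum in (9) is at most $\sup_{\mathcal M}\mathbb E_F[M]$. This proves (8).

Every mechanism in $\mathcal M$ has a bounded, lower semicontinuous revenue function. Hence $\mathbb E_F[M]$ is weakly lower semicontinuous in $F$. It is also affine in each argument, $\mathcal M$ is convex, and $\mathcal P_j$ is convex and weakly compact. Under these conditions the minimax theorem of Fan (1953) permits exchanging the supremum and the infimum. Thus

$$w_j\ge\sup_{\mathcal M}\inf_{F\in\mathcal P_j}\mathbb E_F[M]=\inf_{F\in\mathcal P_j}\sup_{\mathcal M}\mathbb E_F[M]\ge\frac12\inf_{F\in\mathcal P_j}\overline{\mathrm{Rev}}(F).$$

Theorem 3 gives $w^\star\le\sum_j\inf_{F\in\mathcal P_j}\overline{\mathrm{Rev}}(F)$. Summing the last display over $j$ proves the upper bound on $w^\star$ and the final claim. The lower bound holds because separable mechanisms are feasible. $\square$

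## 6. Boxes and Known Marginals

The seller in Section 4 knows how the bidders' values for each item are correlated. We now turn to the two models in which she does not. For boxes, the price of separation is bounded.

**Proposition 2.** *For boxes, let $d_j=\max_ib^i_j-\max_ia^i_j$. Then*

$$\frac1e\sum_jd_j\ \le\ z^\star\ \le\ \sum_jz_j\ \le\ \sum_jd_j.$$

*In particular, $\sum_jz_j\le e\,z^\star$.*

*Proof.* Let $s=\max_ia^i_j$. Selling item $j$ at the price $s$ to a bidder with this lower bound shows that $z_j\le d_j$.

For the first inequality, let $X\in[1/e,1]$ satisfy $\Pr(X\ge x)=1/(ex)$ on this interval, as in Bergemann and Schlag (2008). Give the value $s+d_jX$ to a bidder with the largest upper bound, and place all other bidders at their lower bounds. This defines a product distribution $G_j\in\mathcal P_j$. The expected highest value is $s+2d_j/e$, and Lemma 1 gives $\mathrm{Rev}(G_j)\le s+d_j/e$. Hence $\mathrm{Reg}(G_j)\ge d_j/e$, and Theorem 4 applies. $\square$

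When all lower bounds vanish, the first inequality is the tight bound of Koçyiğit et al. (2024) and Zhang (2022). In general, however, separation is not exactly optimal in either model.

**Theorem 6.** *There are instances with two bidders and two items such that*

*(i) only the marginals are known and $w^\star>\sum_jw_j$;*

*(ii) only a box is known and $z^\star<\sum_jz_j$.*

Both examples occasionally make item 2 available to bidder 1 only together with item 1. This makes him a stronger competitor for item 1 and raises the payment of bidder 2. We prove (i) here and defer (ii) to the appendix.

*Proof of Theorem 6(i).* Let

$$v^1_1=18+x,\qquad v^2_1=18+3y,\qquad v^1_2=4+t,\qquad v^2_2=0,$$

where $x,y,t\in\{0,1\}$ have the known means $0.72$, $0.24$ and $0.8$.

If $x=1$ and $y=1$ are mutually exclusive, then Lemma 2 applies to item 1 with $\alpha g=\delta h=\varepsilon L=0.72$. The expected highest value is then $19.44$, so $w_1\le18.72$. As $w_2=4$, we have $w_1+w_2\le22.72$.

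Now toss a fair coin. Call bidder 1 *eager* if $x=1$, or if the coin shows heads and $t=1$.

- If $y=1$, then bidder 1 buys item 2 at 4. Bidder 2 receives item 1 and pays 21 if bidder 1 is eager, and 18 otherwise.
- If $y=0$, then bidder 1 is offered item 1 at 19 and item 2 at 4. On heads, he can buy item 2 only together with item 1. Resolving indifference in favor of buying, he takes item 1 exactly when he is eager. Otherwise, bidder 2 receives it at 18.

Bidder 1 chooses optimally from a menu that does not depend on his report. Bidder 2 faces the posted price 21 if bidder 1 is eager and 18 otherwise. The mechanism is therefore feasible. Its revenue, averaged over the coin, is as follows.

| $(x,y,t)$ | $(0,0,0)$ | $(0,0,1)$ | $(0,1,0)$ | $(0,1,1)$ | $(1,0,t)$ | $(1,1,t)$ |
|---|---|---|---|---|---|---|
| $M$ | 20 | 22.5 | 22 | 23.5 | 23 | 25 |

In every scenario, $M\ge20+1.5x+2y+1.5t$. Taking expectations gives $w^\star\ge22.76$. $\square$

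## 7. Concluding Remarks

For a single buyer with known marginals, adversarial dependence across items removes every gain from linking their sales. The same is true in auctions whose least favorable distributions have independent bidders. With two correlated bidders, however, the seller may be able to sell $J$ items at almost the regret of one, which is the largest possible departure from separation. For convex and weakly closed ambiguity sets, linking the sales can at most double her guaranteed revenue.

Only the regret ratio $J$ is shown to be sharp. The gaps in Theorem 6 are small and serve to rule out exact separation. The worst-case revenue ratio under the assumptions of Theorem 5 lies in $(1,2]$, and the worst-case regret ratio for boxes lies in $(1,e]$. We do not determine either constant.

## Appendix

*Proof of Theorem 6(ii).* Let

$$v^1_1=100+x,\qquad v^2_1=100+y,\qquad v^1_2=t,$$

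with $x,y\in[0,1]$, $t\in[0,300]$ and $v^2_2\in[0,1]$. Set $c=300/e$. Proposition 2, applied to item 2 alone, gives $z_2\ge c$. We show that $z_1>0.604$ (Step 1), construct a joint mechanism (Step 2), and bound its regret by $c+0.6$ (Step 3).

**Step 1.** Consider a feasible mechanism for item 1 with worst-case regret $R$, and let $\theta^1,\theta^2$ be its allocation probabilities at $x=y=0$. By symmetry we may assume $\theta^1\ge\theta^2$. By (1), we have $R\ge100(1-\theta^1-\theta^2)$, and hence $\theta^1\ge\frac12-\frac R{200}$.

Let $q(x)$ be the allocation of bidder 1 when $y=0$, and set $U(x)=\int_0^xq$. By (IC) and (IR), the function $q$ is non-decreasing and his utility is at least $U(x)$. Thus (1) gives

$$R\ge x(1-q(x))+U(x)\qquad\forall x\in[0,1].$$

In particular, $U(1)\le R$. Dividing by $x^2$ shows that $R/x^2\ge1/x-(U(x)/x)'$ almost everywhere. We integrate over $[e^{-1/2},1]$ and use $U(x)/x\ge\theta^1$ to obtain

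$$R(\sqrt e-1)\ \ge\ \tfrac12-U(1)+\theta^1\ \ge\ 1-R-\tfrac R{200}.$$

Therefore $z_1\ge1/(\sqrt e+0.005)>0.604$.

**Step 2.** Draw a price $r$ with density $1/r$ on $[c,300]$, so that $\mathbb E[r\mathbb 1(r\le t)]=(t-c)^+$. Let $c'=ce^{1/5}$. If $r\le c'$, toss a fair coin and use the *linked rule* below on heads. The prices for which this rule is used follow the measure $\nu(dr)=dr/(2r)$ on $[c,c']$, whose total mass is $0.1$.

When the linked rule is not used, offer item 2 to bidder 1 at $r$. Offer item 1 to a randomly selected bidder at a random price $100+\pi$, and sell it to the other bidder at 100 upon refusal. Bidder 1 is selected with a premium $\pi\in[0.655,1]$ and bidder 2 with a premium $\pi\in[0.624,1]$, each with unconditional density $1/\pi$. This is possible because $-\log(0.655\cdot0.624)<0.9$. With the remaining probability, sell item 1 to bidder 2 at 100.

The linked rule works as follows. Call bidder 1 *eager* if $x+(t-r)^+\ge0.6$.

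- Bidder 1 is offered item 1 at $100.6$.
- If $y\ge0.3$, he is also offered item 2 at $r-0.05$. If $y<0.3$, he can buy item 2 at $r$, but only together with item 1.
- If he does not buy item 1, then bidder 2 receives it. Bidder 2 pays $100.3$ if bidder 1 is eager, and 100 otherwise.

Indifference is resolved in favor of buying. Bidder 1 then takes item 1 exactly when $x\ge0.6$, or when he is eager and $y<0.3$. His menu does not depend on his report. Bidder 2 cannot obtain item 1 if $x\ge0.6$. If $x<0.6$, he faces the posted price $100.3$ when bidder 1 is eager and 100 otherwise. Every rule in the lottery is therefore feasible, and so is their average.

**Step 3.** The revenue is always at least 100, so the regret is at most 2 if $t<1$. Assume now that $t\ge1$. The expected revenue equals

$$100+(x-0.655)^++(y-0.624)^++(t-c)^++\Gamma,$$

where $\Gamma$ is the $\nu$-integral of the linked rule's revenue minus $100+r\mathbb 1(r\le t)$. The regret therefore equals $c+\Phi-\ell-\Gamma$, where

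$$\Phi=\max\{x,y\}-(x-0.655)^+-(y-0.624)^+\le0.655,\qquad\ell=(c-t)^+.$$

It remains to show that $\Phi-\ell-\Gamma\le0.6$. Define

$$N(s)=\nu(r\le s),\qquad K(s)=\int r\,\mathbb 1(r\le s)\,\nu(dr)=\tfrac12\big(\min\{s,c'\}-c\big)^+.$$

*Case 1: $x\ge0.6$.* The premium on item 1 contributes $0.06$ to $\Gamma$, and the discount on item 2 costs at most $0.005$. Hence $\Gamma\ge0.055$ and $\Phi-\Gamma\le0.6$.

*Case 2: $x<0.6$ and $y<0.3$.* Bidder 1 buys both items whenever $r\le t-(0.6-x)$. Hence

$$\Gamma\ge K(t-0.6+x)-K(t)\ge-\tfrac12(0.6-x).$$

It follows that $\Phi-\Gamma\le\max\{x,0.3\}+\frac12(0.6-x)\le0.6$.

*Case 3: $x<0.6$ and $y\ge0.3$.* Here $\Phi\le0.624$, so it suffices to show that $\ell+\Gamma\ge0.024$. Bidder 2 pays the premium $0.3$ whenever $r\le t-0.6$. Therefore

$$\Gamma\ge K(t+0.05)-K(t)-0.05\,N(t+0.05)+0.3\,N(t-0.6).$$

Since $N(t+0.05)-N(t-0.6)\le0.65/(2c)<0.003$, we obtain

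$$\Gamma\ge K(t+0.05)-K(t)+0.25\,N(t+0.05)-0.001.$$

If $t+0.05\ge c'$, then $N(t+0.05)=0.1$ and $\Gamma\ge0.024$. Otherwise, $K(t+0.05)-K(t)\ge\frac12(0.05-\ell)$, and again $\ell+\Gamma\ge0.024$.

We conclude that $z^\star\le c+0.6<z_1+z_2$. $\square$
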